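\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}

\title{Why do Wide Contrastive Models Keep their Neural Tangent Kernel?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive models are often studied through kernel methods, on the grounds that the neural tangent kernel (NTK) of a wide network hardly moves during training. Anil, Esser and Ghoshdastidar proved this for two-layer networks of width $M$ and cosine similarity losses: over $M^{1/6}$ steps of gradient descent, the NTK changes by $O(M^{-1/6}(\log M)^3)$. We give a self-contained proof of about one page. A single inequality for the gradient of the network is used twice: at the origin, to control the weights, and at initialization, to control the kernel. The proof needs no Hessian and one assumption fewer. It improves the rate to $O(M^{-1/3}(\log M)^3)$ and gives constancy for $M^\alpha$ steps for every $\alpha<1/2$. We also recover the original non-asymptotic inequality with its constants, under a normalization of those constants without which it is false.
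\end{abstract}

\section{Introduction}

Contrastive learning trains an embedding on unlabelled data by rewarding similar representations for related inputs and penalizing them for unrelated ones \citep{oord2018,chen2020}. Similarity is commonly measured by the cosine of the angle between two representations. Such models are much easier to analyse if the network can be replaced by a kernel machine. The usual justification is that the neural tangent kernel (NTK) of a wide network stays near its initial value \citep{jacot2018}.

In supervised learning, this has been derived from Lipschitz bounds on the Jacobian \citep{lee2019,chizat2019,oymak2019} and from bounds on the Hessian \citep{liu2020a,liu2020b}. Both routes also require control of the weights, which depends on the loss. For contrastive losses, \citet{anil2024} showed that the NTK can diverge under dot product similarity, but is nearly constant under cosine similarity. The second statement is their main result, Theorem~13.\footnote{Numbered results are cited from the arXiv versions.} Later work treats the Barlow Twins loss \citep{fleissner2025} and classification losses \citep{plenk2026}, again through the Hessian.

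\paragraph{Motivation and Contributions.}
The only proof of the cosine similarity theorem that we know is the original one. It differentiates the loss entry by entry in each layer and solves two coupled recursions for the largest weights. It then imports a Hessian estimate for deep networks \citep[Theorem~7.1]{liu2020b}, bounds the network gradient separately, and converts these estimates into a kernel bound. We ask \emph{how much of this is needed}, and find that one lemma and one scalar recursion suffice.
\begin{enumerate}
\item In Section~\ref{sec:main}, we bound the change in the NTK for every width, learning rate and number of steps (Theorem~\ref{thm:main}).

\emph{Observation 1:} The network gradients at two parameter vectors differ by at most a multiple of their distance, and this multiple depends on \emph{only one} of the two vectors. Hence no neighbourhood has to be controlled, and no individual weight has to be tracked.

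\emph{Observation 2:} Taking that vector to be the origin shows that the gradient grows at most linearly, which controls the trajectory. Taking it to be the initialization controls the kernel.

\item In Section~\ref{sec:constants}, we derive the explicit inequality of \citet{anil2024} with its original constants (Corollary~\ref{cor:constants}). This step only compares constants, and is not needed for constancy or for the rate.
\end{enumerate}

The ingredients have precedents. \citet{anil2024} identified the mechanism, namely that normalization bounds the updates and leads to slow geometric growth of the weights. Gr\"onwall bounds on the weights are also standard in mean-field analysis \citep{mei2019}. Our lemma is a variant of the Jacobian estimate of \citet[Lemma~6.8]{oymak2019}, where the output layer is fixed. The splitting that proves it appears, for $\pm1$ initial output weights, in \citet[Lemma~D.12]{hu2020}. Our contribution is the observation that this one estimate can do the work of the whole chain above. Complete proofs are in Appendix~\ref{app:proofs}, and use none of the cited results.

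\section{Preliminaries and Problem Setup}

We recall the setting of \citet{anil2024} and then state our lemma.

\paragraph{Notation.}
For a vector, a matrix or a pair of matrices, $\norm{\cdot}$ is the Euclidean norm of the list of all entries. The largest absolute entry is $\norm{\cdot}_\infty$ for vectors and $\norm{\cdot}_{\max}$ for matrices. We write $\odot$ for the entrywise product, $e_i$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The constants in the assumptions are positive. Constants hidden in $O(\cdot)$ do not depend on the width $M\ge2$ or the time $t$.

\subsection{Contrastive Learning with Cosine Similarity}

The data are points $x_1,\dots,x_N\in\bbR^D$, each with $Q$ positive or negative partners $x_{n,q}$. For an embedding $f(\cdot\,;\theta):\bbR^D\to\bbR^Z$, the loss is
\begin{equation}\label{eq:loss}
\calL(\theta)=\frac1N\sum_{n=1}^N l\Big(\{s(x_n,x_{n,q})\}_{q=1}^Q\Big),
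\qquad
s(x,\tilde x)=\frac{f(x)^\top f(\tilde x)}{(\norm{f(x)}+\delta)(\norm{f(\tilde x)}+\delta)} .
\end{equation}

\begin{assumption}[Regularized cosine]\label{a:delta}
$\delta>0$.
\end{assumption}
\begin{assumption}[Bounded derivatives of the loss]\label{a:loss}
$l:\bbR^Q\to\bbR$ is differentiable, and its partial derivatives are at most $c_l$ in absolute value.
\end{assumption}
\begin{assumption}[Input domain]\label{a:data}
All inputs lie in $\calX=\{x\in\bbR^D:\norm{x}_\infty\le c_{in}\}$.
\end{assumption}

As in the original proof, Assumption~\ref{a:data} also covers the points at which the kernel is evaluated. We put $\rho=\sqrt D\,c_{in}$, so that $\norm{x}\le\rho$ on $\calX$.

\subsection{Embedding Function}

The parameters are $\theta=(V,W)$, with $V\in\bbR^{M\times D}$ and $W\in\bbR^{M\times Z}$. Both layers are trained by gradient descent with learning rate $\eta>0$:
\begin{equation}\label{eq:net}
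f(x;\theta)=\frac1{\sqrt M}W^\top\phi(Vx),
\qquad
\theta(t+1)=\theta(t)-\eta\nabla\calL(\theta(t)).
\end{equation}

\begin{assumption}[Smooth activation]\label{a:act}
$\phi$ is differentiable, $|\phi'|\le L_\phi$, and $\phi'$ is $\beta_\phi$-Lipschitz.
\end{assumption}
\begin{assumption}[Size of the initial weights]\label{a:init}
$\norm{V(0)}_{\max},\norm{W(0)}_{\max}\le c_0:=c_\theta\log M$.
\end{assumption}

\citet{anil2024} make a sixth assumption, which we do not need. It asks that $V(0)$ and $W(0)$ have spectral norm at most $c_s\sqrt M$, and that $\norm{b}_\infty\le s_0\norm{b}/\sqrt M$ at initialization for $b=\partial f/\partial x$ and $b=\partial f/\partial\phi(Vx)$.

\subsection{Tangent Features and the NTK}

For an input $x$ and a fixed direction $u\in\bbR^Z$, define the \emph{tangent feature}
\begin{equation}\label{eq:g}
g_\theta(x,u):=\nabla_\theta\big(u^\top f(x;\theta)\big)
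=\frac1{\sqrt M}\Big(\big[Wu\odot\phi'(Vx)\big]x^\top,\ \ \phi(Vx)\,u^\top\Big).
\end{equation}
The empirical NTK is $K_{ij}(x,\tilde x;\theta)=\langle g_\theta(x,e_i),g_\theta(\tilde x,e_j)\rangle$. We want to bound
\[
\Delta_t:=\max_{i,j}\ \sup_{x,\tilde x\in\calX}\big|K_{ij}(x,\tilde x;\theta(t))-K_{ij}(x,\tilde x;\theta(0))\big| .
\]

\begin{lemma}[Bound on the change in tangent features]\label{lem:key}
Under Assumptions~\ref{a:data} and~\ref{a:act}, let $x\in\calX$ and $\norm u\le1$. For all $\theta$ and $\bar\theta=(\bar V,\bar W)$,
\begin{equation}\label{eq:key}
\norm{g_\theta(x,u)-g_{\bar\theta}(x,u)}
\le\rho\big(L_\phi+\beta_\phi\rho\norm{\bar Wu}_\infty\big)\frac{\norm{\theta-\bar\theta}}{\sqrt M}.
\end{equation}
In particular, the choice $\bar\theta=0$ gives
\begin{equation}\label{eq:growth}
\norm{g_\theta(x,u)}\le|\phi(0)|+L_\phi\rho\,\frac{\norm\theta}{\sqrt M}.
\end{equation}
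\end{lemma}

\section{On the Constancy of the NTK under Cosine Similarity}

\subsection{The NTK Remains Constant for Almost $\sqrt M$ Steps}\label{sec:main}

Cosine similarity has bounded derivatives in the network outputs, so the gradient of the loss is a combination of tangent features with bounded coefficients. By \eqref{eq:growth}, the weights then grow at a relative rate of $O(1/\sqrt M)$ per step. By \eqref{eq:key} with $\bar\theta=\theta(0)$, the kernel changes slowly as well. The constants involved are
\[
\lambda=\frac{2\eta Qc_lL_\phi\rho}{\delta},
\qquad
r=\frac{\norm{\theta(0)}}{\sqrt M}+\frac{|\phi(0)|}{L_\phi\rho},
\qquad
B=\rho\big(L_\phi+\beta_\phi\rho\norm{W(0)}_{\max}\big).
\]

\begin{theorem}[Bound on the change in weights and NTK]\label{thm:main}
Train the network \eqref{eq:net} on the loss \eqref{eq:loss}, and let $d_t=\norm{\theta(t)-\theta(0)}/\sqrt M$. Under Assumptions~\ref{a:delta}--\ref{a:act}, for every initialization and every $t\ge0$,
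\begin{equation}\label{eq:main}
d_t\le r\big(e^{\lambda t/\sqrt M}-1\big),
\qquad
\Delta_t\le L_\phi\rho Br^2\big(e^{2\lambda t/\sqrt M}-1\big).
\end{equation}
If Assumption~\ref{a:init} also holds, then $\Delta_t=O\big(t(\log M)^3/\sqrt M\big)$ for $t\le\sqrt M$. In particular,
\[
\max_{t\le M^{1/6}}\Delta_t=O\big(M^{-1/3}(\log M)^3\big).
\]
\end{theorem}

This implies the rate $O(M^{-1/6}(\log M)^3)$ of \citet[Theorem~13]{anil2024}, with no additional condition. It also shows that the change vanishes over $M^\alpha$ steps for every $\alpha<1/2$, where their bound requires $\alpha<1/4$.

\subsection{The Original Explicit Bound Follows}\label{sec:constants}

The theorem of \citet{anil2024} also contains an inequality for $t\le M^\alpha$, with arbitrary $\alpha$. Its constants are
\begin{gather*}
\beta=\frac4\delta c_lc_{in}QL_\phi\max\{D,\sqrt Z\},
\qquad
c=c_0e^{\beta M^{\alpha-1/2}},
\qquad
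R=\sqrt M(\sqrt D+\sqrt Z)(c-c_0),\\
\gamma=2\sqrt2DL_\phi c_{in},
\qquad
\alpha_1=4\beta_\phi c_{in}^2L_\phi,
\qquad
\alpha_2=4L_\phi c_{in}(1+\beta_\phi c_{in}s_0c_s).
\end{gather*}
Here $R$ is the radius specified by the footnote to their theorem and used in its proof. In what follows, $s_0$ and $c_s$ may be any non-negative numbers.

\begin{corollary}[Bound on the change in NTK with the original constants]\label{cor:constants}
Let Assumptions~\ref{a:delta}--\ref{a:init} hold, with constants normalized so that
\begin{equation}\label{eq:norm}
\eta\le1,\qquad |\phi(0)|\le DL_\phi c_{in}c_0,\qquad 2L_\phi\beta M^\alpha\ge1 .
\end{equation}
Then, for all $t\le M^\alpha$,
\begin{equation}\label{eq:original}
\Delta_t\le\gamma\Big(c_0e^{\beta M^{\alpha-1/2}}\Big)\frac{\alpha_1R^2+\alpha_2R}{\sqrt M}.
\end{equation}
\end{corollary}

\begin{remark}[Role of the normalization]\label{rem:norm}
Condition \eqref{eq:norm} excludes no network, loss, learning rate or width. Replacing $(l,\eta)$ by $(\eta l,1)$ leaves the iterates unchanged. For $\alpha>0$, the other two inequalities hold automatically once $M$ is large. They hold for all $M\ge2$ and $\alpha\ge0$ after enlarging the upper bound $L_\phi$ by an amount independent of $M$. (If $\alpha<0$, then $t=0$ and there is nothing to prove.)

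The original statement omits \eqref{eq:norm}, but \eqref{eq:original} becomes false if any one of the three inequalities is deleted. For instance, its right side does not involve $\eta$. Appendix~\ref{app:examples} gives the counterexamples.
\end{remark}

\section{Further discussion and open problems}

\paragraph{Why the shorter proof gives more:}
A Hessian bound over a ball of radius $R$ has to allow for points at which a single output weight has moved by $R$. This produces the term $R^2/\sqrt M$ in \eqref{eq:original}, and with it the limit of $M^{1/4}$ steps. The constant in \eqref{eq:key} sees only the output weights at $\bar\theta$, so that term never arises.

\paragraph{Open problem (Beyond $\sqrt M$ steps):}
We do not claim that the horizon in Theorem~\ref{thm:main} is optimal. The proof adds up the lengths of the steps and never uses that the loss decreases. It therefore leaves open the question of \citet{anil2024} whether the NTK stays constant until convergence.

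\begin{thebibliography}{99}

\bibitem[Anil et~al.(2024)]{anil2024}
G.~G. Anil, P.~Esser and D.~Ghoshdastidar.
When can we approximate wide contrastive models with neural tangent kernels and principal component analysis?
arXiv:2403.08673, 2024. Conference version in \emph{AAAI}, 2025.

\bibitem[Chen et~al.(2020)]{chen2020}
T.~Chen, S.~Kornblith, M.~Norouzi and G.~Hinton.
A simple framework for contrastive learning of visual representations.
In \emph{ICML}, 2020.

\bibitem[Chizat et~al.(2019)]{chizat2019}
L.~Chizat, E.~Oyallon and F.~Bach.
On lazy training in differentiable programming.
In \emph{NeurIPS}, 2019.

\bibitem[Fleissner et~al.(2025)]{fleissner2025}
M.~Fleissner, G.~G. Anil and D.~Ghoshdastidar.
Infinite width limits of self supervised neural networks.
In \emph{AISTATS}, PMLR 258:3169--3177, 2025.

\bibitem[Hu et~al.(2020)]{hu2020}
W.~Hu, L.~Xiao, B.~Adlam and J.~Pennington.
The surprising simplicity of the early-time learning dynamics of neural networks.
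In \emph{NeurIPS}, 2020. arXiv:2006.14599.

\bibitem[Jacot et~al.(2018)]{jacot2018}
A.~Jacot, F.~Gabriel and C.~Hongler.
Neural tangent kernel: convergence and generalization in neural networks.
In \emph{NeurIPS}, 2018.

\bibitem[Lee et~al.(2019)]{lee2019}
J.~Lee, L.~Xiao, S.~Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein and J.~Pennington.
Wide neural networks of any depth evolve as linear models under gradient descent.
In \emph{NeurIPS}, 2019.

\bibitem[Liu et~al.(2020a)]{liu2020a}
C.~Liu, L.~Zhu and M.~Belkin.
On the linearity of large non-linear models: when and why the tangent kernel is constant.
In \emph{NeurIPS}, 2020.

\bibitem[Liu et~al.(2020b)]{liu2020b}
C.~Liu, L.~Zhu and M.~Belkin.
Toward a theory of optimization for over-parameterized systems of non-linear equations: the lessons of deep learning.
arXiv:2003.00307, 2020.

\bibitem[Mei et~al.(2019)]{mei2019}
S.~Mei, T.~Misiakiewicz and A.~Montanari.
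Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit.
In \emph{COLT}, 2019.

\bibitem[van~den Oord et~al.(2018)]{oord2018}
A.~van~den Oord, Y.~Li and O.~Vinyals.
Representation learning with contrastive predictive coding.
arXiv:1807.03748, 2018.

\bibitem[Oymak and Soltanolkotabi(2019)]{oymak2019}
S.~Oymak and M.~Soltanolkotabi.
Towards moderate overparameterization: global convergence guarantees for training shallow neural networks.
arXiv:1902.04674, 2019.

\bibitem[Plenk et~al.(2026)]{plenk2026}
J.~Plenk, S.~Calvo-Ordo\~nez, \'A.~Cartea, Y.~Gal, M.~van~der Wilk and K.~Ciosek.
The neural tangent kernel for classification.
arXiv:2605.17606, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Lemma~\ref{lem:key} [Bound on the change in tangent features]}

\begin{proof}
By \eqref{eq:g},
\begin{align*}
\sqrt M\,(g_\theta-g_{\bar\theta})
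={}&\Big(\big[(W-\bar W)u\odot\phi'(Vx)\big]x^\top,\ \ \big[\phi(Vx)-\phi(\bar Vx)\big]u^\top\Big)\\
&+\Big(\big[\bar Wu\odot(\phi'(Vx)-\phi'(\bar Vx))\big]x^\top,\ \ 0\Big).
\end{align*}
The blocks of the first pair have norms at most $L_\phi\rho\norm{W-\bar W}$ and $L_\phi\rho\norm{V-\bar V}$, so this pair has norm at most $L_\phi\rho\norm{\theta-\bar\theta}$. The second pair has norm at most $\norm{\bar Wu}_\infty\beta_\phi\rho^2\norm{V-\bar V}$. This proves \eqref{eq:key}. At $\bar\theta=0$ we have $\bar Wu=0$ and $\norm{g_{\bar\theta}}=|\phi(0)|\norm u$, which gives \eqref{eq:growth}.
\end{proof}

\subsection{Theorem~\ref{thm:main} [Bound on the change in weights and NTK]}

\begin{proof}
Lemma~\ref{lem:key} with $\bar\theta=0$ and with $\bar\theta=\theta(0)$ gives, for $x\in\calX$ and $\norm u\le1$,
\begin{equation}\label{eq:two}
\norm{g_{\theta(t)}(x,u)}\le L_\phi\rho\,(r+d_t),
\qquad
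\norm{g_{\theta(t)}(x,e_i)-g_{\theta(0)}(x,e_i)}\le Bd_t .
\end{equation}

\emph{Weights.} Write $s(x,\tilde x)=\nu(f(x))^\top\nu(f(\tilde x))$, where $\nu(y)=y/(\norm y+\delta)$ has norm at most $1$. The Jacobian of $\nu$ is $I/\delta$ at $y=0$. Elsewhere it scales the direction of $y$ by $\delta/(\norm y+\delta)^2$ and the orthogonal directions by $1/(\norm y+\delta)$. Its operator norm is thus at most $1/\delta$, and the chain rule gives
\[
\nabla_\theta s(x,\tilde x)=\frac1\delta\big(g_\theta(x,u)+g_\theta(\tilde x,\tilde u)\big)
\quad\text{for some }u,\tilde u\text{ of norm at most }1 .
\]
By Assumption~\ref{a:loss} and \eqref{eq:two}, it follows that
\[
\eta\norm{\nabla\calL(\theta(t))}\le\eta Qc_l\cdot\frac2\delta\cdot L_\phi\rho\,(r+d_t)=\lambda(r+d_t).
\]
Hence $r+d_{t+1}\le(1+\lambda/\sqrt M)(r+d_t)$. Since $d_0=0$, we obtain $r+d_t\le re^{\lambda t/\sqrt M}$.

\emph{Kernel.} Put $a_t=g_{\theta(t)}(x,e_i)$ and $b_t=g_{\theta(t)}(\tilde x,e_j)$. The change in $K_{ij}(x,\tilde x)$ is
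\begin{equation}\label{eq:product}
|\langle a_t,b_t\rangle-\langle a_0,b_0\rangle|
\le\norm{a_t-a_0}\,\norm{b_t}+\norm{a_0}\,\norm{b_t-b_0}.
\end{equation}
Inserting \eqref{eq:two} gives
\[
\Delta_t\le L_\phi\rho B\,d_t(2r+d_t)
=L_\phi\rho B\big((r+d_t)^2-r^2\big)
\le L_\phi\rho Br^2\big(e^{2\lambda t/\sqrt M}-1\big).
\]
Under Assumption~\ref{a:init} we have $\norm{\theta(0)}\le c_0\sqrt{M(D+Z)}$, and both $r$ and $B$ are $O(\log M)$. For $t\le\sqrt M$, the last factor is $O(t/\sqrt M)$.
\end{proof}

\subsection{Corollary~\ref{cor:constants} [Bound on the change in NTK with the original constants]}

\begin{proof}
We bound the factors in \eqref{eq:product} in terms of the original constants. Let $m=\max\{D,\sqrt Z\}$. By \eqref{eq:norm}, $r\le2c_0\sqrt{D+Z}$ and $\lambda/\beta\le\sqrt D/(2m)\le1$. Convexity gives $e^{\kappa y}-1\le\kappa(e^y-1)$ for $\kappa\in[0,1]$. With $\kappa=\lambda/\beta$ and $y=\beta M^{\alpha-1/2}$, the first bound in \eqref{eq:main} therefore yields
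\[
d_t\le\frac{\sqrt{D(D+Z)}}{m}(c-c_0)\le\min\Big\{\sqrt{2D}\,(c-c_0),\ \frac R{\sqrt{DM}}\Big\},
\]
where we used $2m^2\ge D+Z$ and $m\ge D$.

The feature $g_\theta(x,e_i)$ involves only column $i$ of $W$, so we may set the other columns to zero before applying \eqref{eq:growth}. This gives
\[
\norm{a_0},\ \norm{b_t}\le|\phi(0)|+L_\phi\rho\big(\sqrt{D+1}\,c_0+d_t\big)\le(1+\sqrt2)DL_\phi c_{in}c\le\gamma c .
\]
Next, $e^y-1\ge y$ and \eqref{eq:norm} give $R\ge\sqrt D\,c_0\beta M^\alpha\ge\sqrt D\,c_0/(2L_\phi)$. Thus
\[
\norm{a_t-a_0},\ \norm{b_t-b_0}\le Bd_t
\le c_{in}\big(L_\phi+\beta_\phi c_{in}\sqrt D\,c_0\big)\frac R{\sqrt M}
\le\frac{\alpha_2R+\alpha_1R^2}{2\sqrt M}.
\]
Substituting the last two displays in \eqref{eq:product} proves \eqref{eq:original}.
\end{proof}

\section{Examples for Remark~\ref{rem:norm}}\label{app:examples}

Fix $\alpha\ge0$ and $\delta>0$. Take $M=2$, $t=1$ and $D=Z=N=Q=c_{in}=c_0=1$, with $x_1=x_{1,1}=1$, $l(s)=-c_ls$ and $V(0)=W(0)=(1,-1)^\top$. The sixth assumption of \citet{anil2024} then holds with $c_s=1$ and $s_0=\sqrt2$. For $\phi(z)=z+A$ we have $f(1;\theta(0))=\sqrt2$, and one step gives
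\[
V(1)=(1+h)V(0),\qquad W(1)=(1+h)W(0)+hA\mathbf 1,\qquad h=\frac{2\eta c_l\delta}{(\sqrt2+\delta)^3}.
\]

\paragraph{First and second inequalities.}
Choose $c_l\ge\delta$, so that the third inequality in \eqref{eq:norm} holds. The kernel $K(1,1)=\frac12(\norm W^2+\norm{V+A\mathbf 1}^2)$ changes by $4h+(2+A^2)h^2$. This is unbounded as $\eta\to\infty$ with $A=0$, and as $A\to\infty$ with $\eta=1$. The right side of \eqref{eq:original} depends on neither $\eta$ nor $A$.

\paragraph{Third inequality.}
Take $\eta=1$ and $A=0$, and let $c_l\to0$, so that $h\to0$ in proportion. Modify $\phi$ outside $[-1,1]$, keeping it odd, so that $\phi'$ falls linearly from $1$ to $0$ on $[1,1+h]$ and vanishes beyond. The first step is unchanged, and $K(1,1)$ now moves from $2$ to $(1+h/2)^2$.

Now multiply both $\phi$ and $\delta$ by this number $h$. The function $\calL(\theta)$, and hence the step, stays the same, while the kernel is multiplied by $h^2$. So $\Delta_1\ge(1-o(1))h^2$. The new constants are $L_\phi=h$ and $\beta_\phi=1$. Consequently $c=O(1)$, and each of $\beta,R,\gamma,\alpha_1,\alpha_2$ is $O(h)$. The right side of \eqref{eq:original} is $O(h^3)$, so the inequality fails for small $h$.

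\end{document}
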